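# Instability of the EM-Type Algorithm for Quantile Regression With Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression quantiles with a mismeasured covariate are often computed by the EM-type algorithm of Wei and Carroll, which alternates between imputing the covariate and refitting all the quantiles. We show that the true coefficients can repel this algorithm even when the model is correct and identified. We consider one bounded covariate with a smooth density, smooth bounded coefficient curves with positive slopes, and a known smooth measurement model satisfying a nondegeneracy condition. Normal errors qualify for all but at most three values of the variance. The curves at which the algorithm is unstable form an open and dense set, where two curves count as close if they are uniformly close and have nearly equal length. At every such curve, the algorithm started at the truth, with a sufficiently fine grid of quantile levels, is inconsistent after $O(\log n)$ iterations. When the residual spread is small, a $3\times3$ determinant gives a sufficient condition for instability, and a quadratic slope function provides an example. For additive errors, a mixture version of the algorithm is consistent throughout the same class of curves.

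**Keywords**

EM algorithm; Estimating equations; Latent variables; Measurement error; Nonlinear instability; Regression quantiles

## 1. INTRODUCTION AND MOTIVATION

Regression quantiles (Koenker and Bassett 1978) describe how a covariate acts on each part of the distribution of a response. They are generally biased when the covariate is observed with error. Wei and Carroll (2009) noticed that a linear model for all the quantiles determines the conditional density of the response, and can therefore be used to impute the covariate. Their algorithm alternates this imputation with ordinary weighted quantile regressions.

The idea has spread widely. It has been applied to missing covariates (Wei and Yang 2014). Simulation-based relatives are used for panel data with latent variables (Arellano and Bonhomme 2016; Arellano, Blundell, and Bonhomme 2017) and for mismeasured outcomes (Callaway et al. 2026). Other corrections, such as those of Wang, Stefanski, and Zhu (2012) and Firpo, Galvao, and Song (2017), rest on different principles and are not our subject.

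Little is known about convergence. Wei and Carroll appeal to EM theory, because the check loss is a negative asymmetric Laplace log-likelihood. Their imputation step does not use that likelihood, however, so the ascent property of Dempster, Laird, and Rubin (1977) does not apply. The algorithm is an EM analogue for estimating equations, in the sense of Elashoff and Ryan (2004). Nielsen (2000) analyzed stochastic EM with a likelihood M-step, and Arellano and Bonhomme (2016) adapted his asymptotic calculations to quantile M-steps. S. Wei (2022) proposed an acceleration. We know of no earlier result that decides whether the true coefficients attract the iteration.

We consider the model

$$y=\mathbf x^\top\beta_0(u),\qquad \mathbf x=(1,x)^\top, \tag{1}$$

where $u$ is uniform on $(0,1)$ and independent of $(x,w)$. We observe $n$ independent copies of $(y,w)$. The covariate $x$ is scalar and bounded, the density of $(x,w)$ is smooth and known, and $\beta_0$ is smooth on $[0,1]$ with positive slope. Under the regularity conditions of Section 4 we prove the following.

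1. For every nondegenerate measurement model, the iteration is unstable at the truth for an open and dense set of curves $\beta_0$. The topology is that of uniform convergence together with convergence of length.
2. The instability affects the sample algorithm itself. With sufficiently many quantile levels, sampling noise carries it a fixed distance from the truth in $O(\log n)$ steps, even when it starts there.
3. For an open and dense set of smooth shapes, either the shape or its mirror image is unstable once the residual spread is small enough. An explicit determinant identifies an unstable one.

Section 2 describes the estimating equations and their linearization. Section 3 states the algorithm and an alternative to it. Section 4 gives the main results, Section 5 an example, and Section 6 concluding remarks. Proofs are in the Appendix.

## 2. THE JOINT ESTIMATING EQUATIONS

### 2.1 Preliminaries

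Let $x$ take values in $[-1,1]$, and let $f(x,w)=g(x)\varphi(w|x)$ be the density of $(x,w)$. Define the cone $\mathcal C=\{v\in\mathbb R^2:v_1>|v_2|\}$. Let $\mathcal B$ be the set of infinitely differentiable curves $\beta=(a,b)^\top$ on $[0,1]$ with $b>0$ and $\beta'\in\mathcal C$. The last condition says that the quantile lines do not cross on $[-1,1]$. We assume throughout that $\beta_0\in\mathcal B$.

For a single line $\theta=(a,b)^\top$ with $b>0$, put

$$x_\theta(y)=\frac{y-a}{b},\qquad p_\theta(y,w)=\frac{f\{x_\theta(y),w\}}{b},\qquad \mathbf q_\theta=\{1,x_\theta(y)\}^\top p_\theta .$$

For a measurable curve $\beta$, put

$$\bar p_\beta=\int_0^1p_{\beta(u)}\,du,\qquad \mathbf m_{\beta,\tau}=\int_0^1\{\tau-I(u\le\tau)\}\,\mathbf q_{\beta(u)}\,du .$$

We write $\bar p_0$ and $\mathbf m_\tau$ when $\beta=\beta_0$.

Under $\beta$, the density of $(y,w)$ is $\bar p_\beta$. Given $(y,w)$, the rank $u$ has density $p_{\beta(u)}/\bar p_\beta$, and $x=x_{\beta(u)}(y)$. We denote the resulting conditional law of $x$ by $\Pi_\beta(\cdot|y,w)$.

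Let $P_n$ be the empirical measure of the data. For $\beta\in\mathcal B$, the joint estimating equations of Wei and Carroll (2009, eq. 7) are

$$P_n(\mathbf m_{\beta,\tau}/\bar p_\beta)=0,\qquad 0<\tau<1. \tag{2}$$

### 2.2 Linearization

For $v\in\mathcal C$, let $J(v)=E(\mathbf x\mathbf x^\top/\mathbf x^\top v)$ and $M(v)=J(v)^{-1}$. With $\nabla$ denoting the gradient in $\theta$, define

$$K(\tau,u)=\iint\frac{\mathbf m_\tau\,(\nabla p_{\beta_0(u)})^\top}{\bar p_0}\,dy\,dw,\qquad L\delta(\tau)=M\{\beta_0'(\tau)\}\int_0^1K(\tau,u)\,\delta(u)\,du. \tag{3}$$

Lemma A.5 shows that one iteration changes a small error $\delta$ into approximately $(I-L)\delta$.

We call $\beta_0$ **unstable** if $L$ has an eigenvalue with negative real part. In that case $I-\varsigma L$ has spectral radius greater than one for every step size $\varsigma>0$. Damping therefore does not stabilize the linearized iteration.

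### 2.3 The Homoscedastic Case

When the slope is constant, the EM analogy gives the right answer. Suppose that $L\delta=\lambda\delta$ with $\lambda\ne0$. Put $h=-(\delta/a_0')'$, $S=\mathbf x^\top h(u)$, and $\psi_\tau=\mathbf x\{\tau-I(u\le\tau)\}$. Since $\partial_u\mathbf q_{\beta_0(u)}=a_0'\nabla p_{\beta_0(u)}$, integration by parts gives

$$E\{\psi_\tau E(S|y,w)\}=\lambda E(\psi_\tau S).$$

Also $S=\int\psi_\tau^\top h'(\tau)\,d\tau$. Hence $\lambda=E|E(S|y,w)|^2/E|S|^2$, which lies in $[0,1]$.

This argument works because the likelihood score $S$ is a linear combination of the estimating functions $\psi_\tau$. That is no longer so in general when the slope varies with $\tau$.

## 3. ESTIMATION ALGORITHMS

### 3.1 The Quantile Iteration

Fix a compact convex set $\Theta\subset\{b>0\}$ whose interior contains the range of $\beta_0$. Let $\rho_\tau(z)=z\{\tau-I(z<0)\}$, and take knots $\tau_j=j/(k_n+1)$, $j=1,\dots,k_n$.

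Step 1. Choose a starting curve $\hat\beta^{(0)}$ in $\Theta$.

Step 2. Compute $\Pi_i=\Pi_{\hat\beta^{(t)}}(\cdot|y_i,w_i)$. If the fitted density vanishes at $(y_i,w_i)$, let $\Pi_i$ be any law on $[-1,1]$.

Step 3. At each knot $\tau$, let $\hat\beta^{(t+1)}(\tau)$ minimize $\sum_i\int\rho_\tau(y_i-\mathbf x^\top\theta)\,\Pi_i(dx)$ over $\Theta$. Interpolate linearly, hold the curve constant beyond the extreme knots, and return to Step 2.

We allow $k_n=\infty$, meaning that every level is fitted, with a measurable choice of minimizer.

This is the Wei–Carroll algorithm with exact integration. Their density formula presupposes that the fitted lines do not cross. If they do cross, Step 2 uses the law of $\mathbf x^\top\beta(u)$, which is the rearrangement of Chernozhukov, Fernández-Val, and Galichon (2010). Their formula also discards ranks beyond the extreme knots. Our results hold whether these ranks are kept or discarded.

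### 3.2 A Mixture Iteration

For comparison, we keep the imputation step and postpone the quantile regression to the end. Choose a grid $\theta_1,\dots,\theta_N$ in $\Theta$, and put $\bar p_\mu=\sum_j\mu_jp_{\theta_j}$. Starting from equal weights, iterate

$$\mu_j^{(t+1)}=\mu_j^{(t)}\,P_n(p_{\theta_j}/\bar p_{\mu^{(t)}}). \tag{4}$$

After $t$ steps, let $\check\beta^{(t)}(\tau)$ minimize $\sum_j\mu_j^{(t)}E\rho_\tau\{\mathbf x^\top(\theta_j-\theta)\}$ over $\theta\in\Theta$.

Recursion (4) is the classical EM algorithm for a mixing distribution (Kiefer and Wolfowitz 1956; Csiszár and Tusnády 1984). For mixtures of regressions with observed covariates, see Jiang and Guntuboyina (2021) and Welbaum and Qiao (2025). We include it to show that the failure of the quantile iteration is avoidable.

## 4. ASYMPTOTIC PROPERTIES

We first give the conditions on $(x,w)$. Let

$$\bar\varphi_m(w)=\max_{j\le m}\sup_{|x|\le1}|\partial_x^j\varphi(w|x)|,\qquad \underline\varphi(w)=\inf_{|x|\le1}\varphi(w|x).$$

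**Assumption 1**

i. The density $g$ is infinitely differentiable on $\mathbb R$, positive on $(-1,1)$, and zero elsewhere. For each $j$, $|g^{(j)}|\le C_j\,g^{7/8}$.

ii. The density $\varphi(w|x)$ is positive and infinitely differentiable in $x\in[-1,1]$. For each $m$, $\int\bar\varphi_m^4/\underline\varphi^3\,dw<\infty$.

**Remark 1**

The inequality in (i) is automatic when $g$ is unimodal, by the Landau–Kolmogorov inequality on a half-line. Part (ii) holds for additive normal, logistic, and Student $t$ errors of any scale.

Let $\langle r,r'\rangle_f=\iint rr'/f\,dx\,dw$, and put $r_j=-\partial_x(x^jf)$ for $j=0,1,2$. Let $r_*$ be the residual from the projection of $r_2$ on $r_0$ and $r_1$. Define the symmetric matrix

$$\mathbf D=\langle r_*,\ \partial_x^2(\mathbf x\mathbf x^\top f)\rangle_f .$$

**Assumption 2**

The matrix $\mathbf D$ is not zero.

**Remark 2**

Suppose that the error is additive and symmetric, with Fisher information $\mathcal I$ for location. For polynomials $P$ and $Q$, direct calculation gives

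$$\begin{aligned}\langle\partial_x(Qf),\partial_x(Pf)\rangle_f&=\int (Qg)'(Pg)'/g+\mathcal I\,E(QP),\\ \langle\partial_x(Qf),\partial_x^2(Pf)\rangle_f&=\int (Qg)'(Pg)''/g-2\mathcal I\,E(Q'P).\end{aligned} \tag{5}$$

If $\mathbf D=0$, some nonzero quadratic $Q$ makes the first line vanish for $P=1,x$ and the second for $P=x-Ex$. The determinant of these three linear equations is a cubic in $\mathcal I$. Its leading coefficient is nonzero, because $EQ=E(xQ)=\operatorname{cov}(x,Q')=0$ forces $Q=0$. Thus, for each $g$, Assumption 2 fails for at most three values of the error scale.

**Assumption 3**

No nonzero finite signed measure $\nu$ on $[-1,1]$ satisfies $\int\varphi(w|x)\,\nu(dx)=0$ for almost every $w$.

**Remark 3**

Under Assumption 3, the law of $(y,w)$ determines that of $(y,x)$, so $\beta_0$ is identified. The assumption holds for all additive errors, since the Fourier transform of $\nu$ is entire and that of the error is nonzero near the origin. It is used only in Theorem 4.

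We give $\mathcal B$ the metric

$$\operatorname{dist}(\beta,\tilde\beta)=\sup_\tau\|\beta(\tau)-\tilde\beta(\tau)\|+\left|\int_0^1\|\beta'\|-\int_0^1\|\tilde\beta'\|\right|. \tag{6}$$

**Theorem 1**

Under Assumptions 1 and 2, the unstable curves form an open and dense subset of $\mathcal B$ in the metric (6). In particular, this set is open in the $C^1$ norm and dense in the uniform norm.

Let $\mathcal D^m$ be the space of $C^m$ maps from $[0,1]$ to $\mathbb R^2$ that vanish at both endpoints, and let $\mathcal D=\bigcap_m\mathcal D^m$.

**Theorem 2**

Suppose that Assumption 1 holds and that $\beta_0$ is unstable.

i. There is a constant $A$ with the following property. Let $n^A\le k_n\le\infty$ and $\hat\beta^{(0)}=\beta_0$. For every $\pi<1$ there exist $c>0$ and $t_n=O(\log n)$ such that
$$\liminf_{n\to\infty}\ \mathrm{pr}\big(\|\hat\beta^{(t_n)}-\beta_0\|_{L^1}\ge c\big)\ge\pi .$$

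ii. Let $k_n\to\infty$ at any rate. For every $h$ outside a proper closed subspace of $\mathcal D$, there is a $c>0$ with the following property. For each sufficiently small $\epsilon>0$ there is a $t=O\{\log(1/\epsilon)\}$ such that the iteration started at $\beta_0+\epsilon h$ satisfies
$$\mathrm{pr}\big(\|\hat\beta^{(t)}-\beta_0\|_{L^1}\ge c\big)\to1 .$$

The constant $c$ in (ii) does not depend on $\epsilon$.

We next give an explicit criterion. A *shape* is a smooth curve $\gamma$ on $[0,1]$ with $\gamma'\in\mathcal C$ and $\int\gamma=0$. Its mirror image is $\gamma^-(u)=-\gamma(1-u)$. Put $\Gamma(\tau)=-\int_0^\tau\gamma$. For $H=\begin{pmatrix}h_0&h_1\\h_1&h_2\end{pmatrix}$, define

$$\mathbf A(H)=\int_0^1M(\gamma')H\Gamma\,d\tau,\qquad \mathbf B(H)=\int_0^1M(\gamma')H\Gamma\gamma^\top d\tau .$$

Let $\kappa(\gamma)$ be the determinant of the linear map

$$(h_0,h_1,h_2)\mapsto\big(\mathbf A(H),\ \operatorname{tr}\{\mathbf D\mathbf B(H)\}\big)\in\mathbb R^3. \tag{7}$$

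**Theorem 3**

Suppose that Assumptions 1 and 2 hold.

i. If $\kappa(\gamma)<0$, then $\beta_0=(0,1)^\top+\eta\gamma$ is unstable for all sufficiently small $\eta>0$. More precisely, $L$ has a real eigenvalue below $-c\eta^3$, and all but three of its eigenvalues have modulus at most $C\eta^4$. Here $c,C>0$ do not depend on $\eta$.

ii. We have $\kappa(\gamma^-)=-\kappa(\gamma)$. The set of shapes with $\kappa(\gamma)\ne0$ is open in $C^1$ and dense in $C^\infty$.

The center $(0,1)^\top$ is only a normalization, since $L$ is unchanged by increasing affine transformations of $y$.

The two rates in (i) limit what early stopping can achieve. In the linearized iteration, all but three eigenmodes need at least order $\eta^{-4}$ steps to contract appreciably. By then the unstable mode has grown by a factor exponential in $1/\eta$.

**Theorem 4**

Let $\ell_n(\mu)=P_n\log\bar p_\mu$. Whenever $\ell_n(\mu^{(0)})$ is finite, the mixture iteration satisfies

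$$\ell_n(\mu^{(t)})\ge\max_\mu\ell_n(\mu)-(\log N)/t .$$

Suppose also that Assumptions 1 and 3 hold, the mesh of the grid tends to zero, and $(\log N_n)/t_n\to0$. Then $\check\beta^{(t_n)}\to\beta_0$ in probability, uniformly on compact subsets of $(0,1)$.

## 5. AN EXAMPLE

### 5.1 Model Setup

Let $g(x)$ be proportional to $\chi(x)\exp\{-x^2/(2\sigma_x^2)\}$. Here $\chi$ is a fixed smooth, even, unimodal cutoff that is positive exactly on $(-1,1)$ and equals one near zero. For small $\sigma_x$, this is a normal covariate truncated far in its tails. Let $w$ be $x$ plus an independent normal error.

By symmetry, $\mathbf D$ has zero diagonal and $r_*=-\partial_x(Qf)$ with $Q=x^2-c_*$. By (5),

$$D_{12}=4\mathcal I\,Ex^2-\int(Qg)'(xg)''/g .$$

For an untruncated normal density the integral equals $-6$, whatever the value of $c_*$. The first line of (5) shows that $c_*/\sigma_x^2$ stays bounded as $\sigma_x\to0$, uniformly in $\mathcal I$. Hence we can fix $\sigma_x$ so small that $D_{12}>0$ for every error variance.

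Take the shape $\gamma=(a,b)^\top$ with

$$a(\tau)=\tau-\tfrac12,\qquad b(\tau)=\omega\{\tfrac1{12}-(\tau-\tfrac12)^2\},\qquad 0<\omega<1 .$$

The covariate then has its largest effect at the median.

### 5.2 The Determinant

Since $J(v)v=E\mathbf x=(1,0)^\top$, we have $M(\gamma')=\begin{pmatrix}1&b'\\b'&m\end{pmatrix}$ for a function $m$ that is symmetric about $\tau=1/2$. Positive definiteness gives $m>b'^2$. Also $m\ge1/J_{22}\ge1-|b'|$. Therefore $m\ge1/4$.

Integrating by parts in (7) and using symmetry, we obtain

$$\kappa(\gamma)=D_{12}\det\begin{pmatrix}\int a^2&0&\int b^2\\0&\int b^2+\int m\Gamma_1&0\\ \int a^2b&0&\frac12\int b^3+\int ma\Gamma_2\end{pmatrix}.$$

Here $\Gamma_1\ge0$ and $a\Gamma_2\le0$. The remaining integrals are

$$\int a^2=\frac1{12},\quad\int b^2=\frac{\omega^2}{180},\quad\int a^2b=-\frac{\omega}{180},\quad\int b^3=-\frac{\omega^3}{3780},\quad\int a\Gamma_2=-\frac{\omega}{360}.$$

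The determinant of the four corner entries is thus at most $-\omega/17280+\omega^3/32400<0$. By Theorem 3, for every error variance and every $\omega\in(0,1)$, the model $\beta_0=(0,1)^\top+\eta\gamma$ is unstable when $\eta$ is small enough.

Informally, suppose that the data are more skewed to the right than the current fit. The proper response is to make the residual spread increase with $x$. With a hump-shaped slope, the quantile regressions make it decrease, and the discrepancy grows.

For a location-scale shape, $\Gamma$ has a fixed direction, so $H\Gamma\equiv0$ for some $H\ne0$ and $\kappa=0$. The simulations in Section 5 of Wei and Carroll (2009) use a location-scale model, where this criterion vanishes.

## 6. DISCUSSION

Replacing a likelihood M-step by quantile regressions preserves the true fixed point, but it need not preserve its stability. In our setting the loss of stability occurs on an open and dense set of models, with no misspecification and no first-stage estimation error. The mixture iteration is consistent on the same class of curves whenever Assumption 3 holds.

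The results have several limits. Density in Theorem 1 is proved in the metric (6). The unstable curves used in that proof have conditional distributions that are nearly discrete, and their growth rates may be very small. We do not know whether unstable curves are dense in $C^1$.

Theorem 2 shows that the iterates leave a neighborhood of the truth. It does not determine their later behavior, or the behavior from the uncorrected starting value. It concerns the algorithm, and so it does not contradict consistency theorems for solutions of (2) that assume uniqueness.

Finally, we have treated a single covariate. The panel data algorithms cited in Section 1 also pair likelihood-based imputation with quantile M-steps, and their stability needs a separate analysis.

## APPENDIX

Assumption 1 is in force throughout. The letters $c$ and $C$ denote positive constants that may change from line to line, and $0/0=0$.

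### Lemma A.1

Let $\beta$ be a Lipschitz curve in a fixed compact convex subset of $\{b>0\}$. Let $\theta$ lie in the convex hull of its range, and let $\partial\mathbf q_\theta$ be any $\theta$-derivative of order at most $m$. For $l=2,4$,

$$\|\partial\mathbf q_\theta\|^l/\bar p_\beta^{\,l-1}\le C\,I(|y|\le C)\,\bar\varphi_m^4/\underline\varphi^3 .$$

The constant is uniform over curves with a common Lipschitz bound.

**Proof**

Put $z=x_\theta(y)$. We have $\|\partial\mathbf q_\theta\|\le Cg(z)^{7/8}\bar\varphi_m$. We may therefore suppose that $g(z)>0$, which bounds $y$.

The number $z$ is a weighted average of values $x_{\beta(u)}(y)$, so it equals $x_{\beta(u_0)}(y)$ for some $u_0$. Since $g^{1/8}$ is Lipschitz, $g\{x_{\beta(u)}(y)\}\ge cg(z)$ whenever $|u-u_0|\le cg(z)^{1/8}$. Hence $\bar p_\beta\ge cg(z)^{9/8}\underline\varphi$, and the result follows. ∎

Since $p_\theta$ is the first component of $\mathbf q_\theta$, the lemma shows that $K$ is smooth. Also $\mathbf m_0=\mathbf m_1=0$. Thus $L$ maps $L^1$ boundedly into every $\mathcal D^m$. It is compact on all these spaces, with the same nonzero eigenvalues and Jordan blocks.

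### Path Models

We enlarge the model to allow atoms and gaps. A *path model* consists of a probability measure $\mu$ on a compact interval and a continuous, piecewise smooth path $\theta(s)$ on that interval. The path lies in $\{b>0\}$ and has one-sided derivatives in $\mathcal C$. With $\tau(s)$ the distribution function of $\mu$, put

$$\bar p=\int p_{\theta(s)}\,\mu(ds),\qquad \mathbf m_s=\int\{\tau(s)-I(s'\le s)\}\,\mathbf q_{\theta(s')}\,\mu(ds').$$

We require $\bar p>0$ whenever $y$ is interior to the interval swept out by $\mathbf x^\top\theta(s)$, $|x|\le1$. The operator of the model is the integral operator on $L^2(ds)$ with kernel

$$\left\{\iint\frac{\mathbf m_s\,(\nabla p_{\theta(s')})^\top}{\bar p}\,dy\,dw\right\}M\{\theta'(s')\}. \tag{A.1}$$

The model is called unstable if this operator has an eigenvalue with negative real part.

Suppose that the path is smooth and $\mu$ has a smooth positive density. Then $\beta=\theta\circ\tau^{-1}$ belongs to $\mathcal B$. Because $M$ is homogeneous of degree one, a change of variables shows that the operator is similar to the operator $L$ at $\beta$. The two definitions of instability therefore agree.

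### Lemma A.2

Suppose that $\theta_i\to\theta$ uniformly, that $\theta_i'\to\theta'$ in measure and boundedly, and that $\mu_i\to\mu$ weakly. If the path model $(\theta,\mu)$ is unstable, then so is $(\theta_i,\mu_i)$ for all large $i$.

**Proof**

We have $\|\mathbf m_s\|\le2\bar p$ and $M(v)\le2\|v\|(E\mathbf x\mathbf x^\top)^{-1}$. The map $\theta\mapsto\nabla p_\theta$ is continuous into $L^1(dy\,dw)$. The kernels are therefore uniformly bounded.

At continuity points $s$ of $\mu$, the ratios $\mathbf m_s/\bar p$ converge wherever the limiting $\bar p$ is positive. That set carries $\nabla p_{\theta(s')}$. Hence the kernels converge in measure, and the operators converge in Hilbert–Schmidt norm. An isolated eigenvalue of finite multiplicity persists under such convergence (Kato 1976, Section IV.3). ∎

By mollification, every path model is such a limit of models with smooth paths and smooth positive densities. We call these its *smoothings*.

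### Chains

A *chain* is a sequence $\theta_0,\dots,\theta_N$ in $\{b>0\}$, $N\ge0$, with increments in $\mathcal C$, for which consecutive intervals $(a_j-b_j,a_j+b_j)$ overlap. One of its points is $\theta_*=(0,1)^\top$. Put $\sigma_j(x)=\mathbf x^\top(\theta_j-\theta_{j-1})$ and

$$\mathbf V_j=\mathbf q_{\theta_j}-\mathbf q_{\theta_{j-1}},\qquad \mathbf U_j=\int_0^1\nabla p_{\theta_{j-1}+s(\theta_j-\theta_{j-1})}\,ds .$$

For a test function $r$, we have $\iint r\nabla p_\theta=E\{\mathbf x\,\partial_yr(\mathbf x^\top\theta,w)\}$. Integrating this along the segment gives

$$\mathbf U_j=\frac{\mathbf q_{\theta_j}}{\sigma_j\{x_{\theta_j}(y)\}}-\frac{\mathbf q_{\theta_{j-1}}}{\sigma_j\{x_{\theta_{j-1}}(y)\}}. \tag{A.2}$$

At $\theta_*$ we identify $x$ with $y$. There

$$\nabla p=(r_0,r_1)^\top,\qquad\nabla^2p=\partial_x^2(\mathbf x\mathbf x^\top f),\qquad \frac{\partial\mathbf q}{\partial\theta^\top}=\mathbf R=\begin{pmatrix}r_0&r_1\\r_1&r_2\end{pmatrix}.$$

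Fix a shape with $\kappa(\gamma)\ne0$. Let $H_1,H_2,H_3$ be the preimages of the unit vectors under (7), and let $(z_1,z_2,z_3)$ be the image of $(r_0,r_1,r_2)$. Thus $\mathbf R=\sum_i z_iH_i$. Put

$$r_3=\operatorname{tr}\{\mathbf B(H_3)\nabla^2p\},$$

so that $\langle r_*,r_3\rangle_f=1$.

Under the change from $\gamma$ to $\gamma^-$, the function $\Gamma(\tau)$ becomes $\Gamma(1-\tau)$. Hence $\mathbf A$ is unchanged and $\mathbf B$ changes sign. It follows that $\kappa$ changes sign while $r_3$ is unchanged.

For positive masses $\mu=(\mu_0,\dots,\mu_N)$, define

$$\Delta(\mu)=\det\iint\frac{(\mathbf V_1^\top,\dots,\mathbf V_N^\top,r_0,r_1,r_2)^\top\,(\mathbf U_1^\top,\dots,\mathbf U_N^\top,r_0,r_1,r_3)}{\sum_j\mu_jp_{\theta_j}}\,dy\,dw .$$

The entries are finite by (A.2) and Lemma A.1. When $N=0$, replacing $r_2$ by $r_*$ shows that $\Delta$ is a positive multiple of the Gram determinant of $r_0$ and $r_1$. So $\Delta>0$ in that case.

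### Lemma A.3

For every chain, $\Delta(\mu)\ne0$ on a dense set of positive mass vectors.

**Proof**

The function $\Delta$ extends holomorphically to $\{\operatorname{Re}\mu_j>0\text{ for all }j\}$. It therefore suffices to find one point where it is nonzero. We start from $\theta_*$ and add one point at a time.

Suppose that $\Delta\ne0$ for a chain ending at $\theta_{N-1}$, with mixture density $\bar p$. Append $\theta_N$ with mass $t$, and put $\bar p_t=\bar p+tp_{\theta_N}$ and $y_+=a_{N-1}+b_{N-1}$. Divide the old functions by $\bar p_t^{1/2}$, and multiply $\mathbf U_N$ and $\mathbf V_N$ by $(t/\bar p_t)^{1/2}$.

As $t\to0$, all these functions converge in $L^2(dy\,dw)$. This follows by dominated convergence from $\bar p_t\ge\max(\bar p,t\bar p_1)$. The old limits are supported on $y\le y_+$, and the new ones on $y>y_+$. The limiting matrix is thus block diagonal. By (A.2),

$$t^2\Delta_{\rm new}\to\Delta_{\rm old}\,\det E\left\{\frac{\mathbf x\mathbf x^\top}{\sigma_N(x)}\,I(\mathbf x^\top\theta_N>y_+)\right\}.$$

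The last matrix is positive definite, because the indicator equals one on an interval adjacent to $x=1$. So $\Delta_{\rm new}\ne0$ for small $t$. A point is added at the lower end in the same way, using an interval adjacent to $x=-1$. ∎

Now let the masses sum to one. Replace the point $\theta_*$, of mass $\mu_*$, by the arc $\theta_*+\eta\gamma(u)$ with mass $\mu_*\,du$. Join successive pieces by straight segments of mass zero. For small $\eta$ this is a path model.

### Lemma A.4

If $\kappa(\gamma)\Delta(\mu)<0$, then for all small $\eta$ the operator of this path model has a real eigenvalue below $-c\eta^3$. All but $2N+3$ of its eigenvalues have modulus at most $C\eta^4$.

**Proof**

On the $j$th segment, $\mathbf m_s$ has a constant value $\mathbf m_{(j)}$. The range of the operator therefore lies in the closed subspace of functions that are constant on each segment. On that subspace, (A.1) factors boundedly through $\mathcal H=L^2(dy\,dw)$, by (A.2) and Lemma A.1. Reversing the two factors preserves the nonzero eigenvalues and gives

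$$\mathcal L=\int(\nabla p_{\theta(s)})^\top M\{\theta'(s)\}\otimes\mathbf m_s\,ds .$$

Here $(U\otimes V)r=U\langle V,r\rangle$, summed over vector components. In this proof every function of $(y,w)$ is understood to be divided by $\bar p^{1/2}$. Remainder bounds and limits in $\mathcal H$ then follow from Lemma A.1 and dominated convergence. That lemma applies because $\theta_*$ lies in the convex hull of the arc.

On the arc,

$$\mathbf m_s=(1-s)\mathbf m_-+s\,\mathbf m_++\mu_*\mathbf n_s,$$

where $\mathbf m_\pm$ are the values on the adjacent segments, taken as zero if there is no such segment, and

$$\mathbf n_s=\int_0^1\{s-I(u\le s)\}\,\mathbf q_{\theta_*+\eta\gamma(u)}\,du=\eta\,\mathbf R\Gamma(s)+O(\eta^2).$$

The segments and the terms in $\mathbf m_\pm$ together contribute

$$\sum_j\{M(\theta_j-\theta_{j-1})\mathbf U_j+o(1)\}^\top\otimes\mathbf m_{(j)} .$$

With $\tau_j=\sum_{i<j}\mu_i$, summation by parts gives

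$$\mathbf m_{(j)}\to\sum_l(\tau_j\wedge\tau_l-\tau_j\tau_l)\,\mathbf V_l. \tag{A.3}$$

For the remaining term, use $M(\eta\gamma')=\eta M(\gamma')$ and $\nabla p_{\theta_*+\eta\gamma}=\nabla p+\eta\nabla^2p\,\gamma+O(\eta^2)$. It equals

$$\mu_*\eta^2\sum_{i=1}^2r_{i-1}\otimes z_i^\eta+\mu_*\eta^3\sum_{i=1}^3\operatorname{tr}\{\mathbf B(H_i)\nabla^2p\}\otimes z_i+O(\eta^4),$$

where

$$(z_1^\eta,z_2^\eta)^\top=\eta^{-1}\int_0^1 M(\gamma')\mathbf n_s\,ds=(z_1,z_2)^\top+O(\eta).$$

In the second sum we replace $z_1,z_2$ by $z_1^\eta,z_2^\eta$, at a cost of $O(\eta^4)$, and merge those two terms with the first sum. We obtain

$$\mathcal L=\sum_{i=1}^{2N+3}t_i\,U_i\otimes V_i+\mathcal E,\qquad\|\mathcal E\|\le C\eta^4 .$$

The weights are $(t_i)=(1,\dots,1,\mu_*\eta^2,\mu_*\eta^2,\mu_*\eta^3)$, and all $U_i$ and $V_i$ converge in $\mathcal H$. The last three $U_i$ tend to $r_0,r_1,r_3$, and the last three $V_i$ tend to $z_1,z_2,z_3$. The matrices $M$ and the coefficient matrix in (A.3) are positive definite. Hence $\det[\langle V_i,U_j\rangle]$ tends to a positive multiple of $\kappa(\gamma)\Delta(\mu)$.

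For $|\lambda|>\|\mathcal E\|$, the number $-\lambda$ is an eigenvalue of $\mathcal L$ exactly when

$$\Phi(\lambda)=\det\left\{\lambda\operatorname{diag}(1/t_i)+\big[\langle V_i,(I+\mathcal E/\lambda)^{-1}U_j\rangle\big]\right\}=0 .$$

Multiplicities agree by the Weinstein–Aronszajn formula (Kato 1976, Section IV.6).

For a small fixed $c$ and all small $\eta$, we have $\Phi(c\eta^3)<0$. Since $\Phi(\lambda)\to+\infty$ as $\lambda\to+\infty$, there is a real zero above $c\eta^3$.

On the circle $|\lambda|=C\eta^4$, with $C$ large and $\eta$ small, $\Phi$ is close to a nonzero constant. It has a pole of order $2N+3$ at infinity. By the argument principle it has exactly $2N+3$ zeros outside the circle. ∎

### Proof of Theorem 3

Part (i) is Lemma A.4 with $N=0$. The mirror identity follows from the behavior of $\mathbf A$ and $\mathbf B$ noted above, and $\kappa$ is continuous in $C^1$. Shapes form a convex set, and $\kappa$ is real analytic along segments. For density it therefore suffices to find one shape with $\kappa\ne0$.

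The definition of $\kappa$ extends to paths with atoms, on putting $\Gamma(s)=\int\{\tau(s)-I(s'\le s)\}\gamma(s')\mu(ds')$. It is unchanged by translation or reparametrization of $\gamma$, and it is continuous under smoothing. So we may work with three atoms joined by straight segments.

Let the increments $v_1,v_2\in\mathcal C$ be linearly independent, with $\mathbf D(v_1+v_2)\ne0$. This is possible by Assumption 2. Let $0<\tau_1<\tau_2<1$ be the cumulative masses, and put $J_j=J(v_j)$. On segment $j$, the function $\Gamma$ equals

$$G_j=\sum_l(\tau_j\wedge\tau_l-\tau_j\tau_l)\,v_l .$$

The vectors $G_1$ and $G_2$ are linearly independent.

Suppose that $\kappa=0$, and take $H\ne0$ in the kernel of (7). Then $\xi=J_2^{-1}HG_2=-J_1^{-1}HG_1$ is nonzero, and $\mathbf B(H)=\xi(v_1+v_2)^\top/2$. Hence $\xi$ is orthogonal to $\mathbf D(v_1+v_2)$. By the symmetry of $H$, it is also orthogonal to

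$$J_2G_1+J_1G_2=2\tau_1(1-\tau_2)E\mathbf x+\tau_1(1-\tau_1)J_2v_1+\tau_2(1-\tau_2)J_1v_2 .$$

So this vector is parallel to $\mathbf D(v_1+v_2)$. If that held for all $\tau_1<\tau_2$, then the limits $\tau_2\to1$ and $\tau_1\to0$ would make $J_2v_1$ and $J_1v_2$ parallel.

These two vectors are $E(\mathbf xZ)$ and $E(\mathbf x/Z)$, where $Z=\mathbf x^\top v_1/\mathbf x^\top v_2$ is positive and strictly monotone in $x$. The ratios of their second to their first coordinates lie on opposite sides of $Ex$, so they are not parallel. Thus $\kappa\ne0$ for some choice of masses. ∎

### Proof of Theorem 1

*Openness.* Let $\operatorname{dist}(\beta_i,\beta)\to0$, with $\beta$ unstable. Length is lower semicontinuous on every subinterval, and the total lengths converge. Hence the normalized arc length functions converge uniformly, and so do their inverses.

Reparametrize each curve by normalized arc length. The paths converge uniformly and the measures converge weakly. The derivatives converge weakly in $L^2$ with converging norms, so they converge strongly. They are also uniformly bounded. Lemma A.2 shows that $\beta_i$ is eventually unstable.

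*Density.* Given $\beta\in\mathcal B$, put $\theta_j=\beta(j/N)$. For large $N$ these points form a chain, after an affine change of $y$ that takes one of them to $\theta_*$.

By Theorem 3(ii), choose a shape with $\kappa(\gamma)\ne0$. By Lemma A.3 and the homogeneity of $\Delta$, choose masses that sum to one, lie within $N^{-2}$ of $1/(N+1)$, and have $\Delta(\mu)\ne0$. Replacing $\gamma$ by $\gamma^-$ changes the sign of $\kappa$ and leaves $\Delta$ unchanged. We may therefore assume that $\kappa\Delta<0$.

Lemma A.4 gives an unstable path model for all small $\eta$. By Lemma A.2, its sufficiently close smoothings give unstable curves $\tilde\beta\in\mathcal B$.

The cumulative mass at the midpoint of segment $j$ is $j/N+O(1/N)$. Thus $\sup\|\tilde\beta-\beta\|=O(1/N)$ when $\eta$ is small and the smoothing is close. The length of $\tilde\beta$ can be made arbitrarily close to that of the inscribed polygon, which tends to the length of $\beta$. ∎

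We now turn to the sample algorithm. Write $T_n\beta$ for the update of $\beta$ when $k_n=\infty$, and put

$$\xi_n(\tau)=M\{\beta_0'(\tau)\}\,P_n(\mathbf m_\tau/\bar p_0).$$

### Lemma A.5

For each $m\ge1$ there are constants $r,C>0$ and random variables $e_n=O_p(n^{-1/2})$ such that the following holds with probability tending to one. For all $\delta\in\mathcal D^{m+6}$ with $\|\delta\|_{C^{m+6}}\le r$, the update is unique on $(0,1)$, and

$$T_n(\beta_0+\delta)=\beta_0+(I-L)\delta+\xi_n+R_n(\delta).$$

The map $R_n$ takes values in $\mathcal D^m$, and

$$\|\xi_n\|_{C^m}\le e_n,\qquad\|R_n(0)\|_{C^m}\le Ce_n^2,\qquad\|R_n'(\delta)\|_{C^{m+6}\to C^m}\le C(e_n+\|\delta\|_{C^{m+6}}).$$

**Proof**

Extend $\beta_0$ smoothly to $\mathbb R$, with derivative in a compact subset of $\mathcal C$. Extend $\delta$ by a bounded linear extension operator. For $\beta=\beta_0+\delta$, put $f_\beta(y|x)=1/\mathbf x^\top\beta'(u)$, where $u\in\mathbb R$ solves $\mathbf x^\top\beta(u)=y$.

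Write $x^0=x_{\beta_0(0)}(y)$ and $x^1=x_{\beta_0(1)}(y)$. Since $\beta$ and $\beta_0$ have the same endpoints,

$$\bar p_\beta=\int_{x^1}^{x^0}f_\beta(y|x)f(x,w)\,dx .$$

Hence $\bar p_\beta\ge c\bar p_0$, while $\bar p_\beta$ and its first two $\delta$-derivatives are bounded by $C\bar p_0$. Define

$$\Psi_n(\beta;\tau,\theta)=P_n\left\{\frac1{\bar p_\beta}\left(\tau\int_{x^1}^{x^0}-\int_{x_\theta(y)}^{x^0}\right)\mathbf x\,f_\beta(y|x)f(x,w)\,dx\right\}.$$

Let $\Theta_0$ be the set of $\theta\in\Theta$ whose lines lie between those of $\beta_0(0)$ and $\beta_0(1)$ on $[-1,1]$. In the interior of $\Theta_0$, the gradient of the Step 3 objective is $-n\Psi_n$. Put

$$F_n(\delta,\vartheta)(\tau)=\Psi_n\{\beta;\tau,\beta(\tau)+\vartheta(\tau)\}.$$

The map $\delta\mapsto f_\beta$ is twice continuously differentiable from $C^{m+6}$ to $C^{m+3}$. Consequently $F_n$ is twice continuously differentiable from a fixed ball in $\mathcal D^{m+6}\times C^m$ to $C^m$. Its first two derivatives are bounded by $CP_n(\bar\varphi_{m+6}/\bar p_0)$. This average converges to a finite constant, since $y$ has bounded range.

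We have $F_n(\delta,0)=P_n(\mathbf m_{\beta,\tau}/\bar p_\beta)$. At the origin, with $x=x_{\beta_0(\tau)}(y)$,

$$\partial_\vartheta F_n=-P_n\left\{\frac{\mathbf q_{\beta_0(\tau)}\,\mathbf x^\top}{\bar p_0\;\mathbf x^\top\beta_0'(\tau)}\right\},$$

$$(\partial_\delta F_n)\delta=\int_0^1P_n\left[\{\tau-I(u\le\tau)\}\frac{\partial_\theta\mathbf q_{\beta_0(u)}}{\bar p_0}-\frac{\mathbf m_\tau(\nabla p_{\beta_0(u)})^\top}{\bar p_0^2}\right]\delta(u)\,du .$$

Because $\iint\mathbf q_\theta=E\mathbf x$ for every $\theta$, the expectations of $F_n$, $\partial_\vartheta F_n$, and $\partial_\delta F_n$ at the origin are $0$, $-J(\beta_0')$, and $-K$.

Apart from the deterministic factor $\tau-I(u\le\tau)$, the averaged quantities are smooth in $(\tau,u)$. By Lemma A.1, all their derivatives have bounded second moments. The centered averages are therefore $O_p(n^{-1/2})$ in every Sobolev norm, and hence in $C^m$.

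The implicit function theorem now gives a solution $\vartheta(\delta)$ of $F_n=0$ on a ball of fixed radius. It has bounded second derivative, and

$$\vartheta(0)=\xi_n+O(e_n^2),\qquad\vartheta'(0)=-L+O(e_n).$$

After reducing $r$, the same bounds give

$$\partial_\theta\Psi_n(\beta;\tau,\theta)\le-cI \tag{A.4}$$

on a ball of fixed radius around $\beta_0(\tau)$. We may also arrange that $\beta(\tau)+\vartheta(\tau)$ lies within half that radius.

At $\tau=0$ and $\tau=1$, the point $\theta=\beta_0(\tau)$ solves $\Psi_n=0$ exactly. By (A.4), $\vartheta$ therefore vanishes at both endpoints. The curve $\beta+\vartheta$ is close to $\beta_0$ in $C^1$, so it lies in the interior of $\Theta_0$ for $0<\tau<1$. By convexity and (A.4), it is the unique minimizer in Step 3. ∎

This expansion loses derivatives, so it cannot be iterated directly. The next lemma compares an arbitrary iterate with a smooth one. Let $d(\beta,\tilde\beta)$ be the Ky Fan metric, that is, the infimum of those $e>0$ for which $\{u:\|\beta(u)-\tilde\beta(u)\|>e\}$ has measure at most $e$.

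### Lemma A.6

There are constants $r>0$ and $C_0>1$ such that the following holds with probability tending to one. Let $\tilde\beta=\beta_0+\delta$, with $\delta\in\mathcal D^7$ and $\|\delta\|_{C^7}\le r$. Then every update $\beta^+$ of every measurable curve $\beta$ in $\Theta$ satisfies

$$d(\beta^+,T_n\tilde\beta)\le C_0\{d(\beta,\tilde\beta)+1/k_n\}.$$

**Proof**

Take $e>d(\beta,\tilde\beta)+1/k_n$. Since $d\le1$, we may assume that $e$ is small. The contribution of one observation to the negative subgradient in Step 3 is

$$\psi_\beta=\int\mathbf x\{\tau-I(y<\mathbf x^\top\theta)\}\,\Pi_\beta(dx|y,w).$$

It is bounded, and

$$\bar p_\beta\psi_\beta=\int_0^1\mathbf q_{\beta(u)}\big[\tau-I\{x_{\beta(u)}(y)>x_\theta(y)\}\big]\,du .$$

The function $\mathbf q_\theta$ is bounded and Lipschitz on $\Theta$, with constants $C\bar\varphi_1(w)$. Outside a set of $u$ of measure at most $e$, the indicators for $\beta$ and $\tilde\beta$ differ only if $|x_{\tilde\beta(u)}(y)-x_\theta(y)|\le Ce$.

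The values of $u$ with $\mathbf q_{\tilde\beta(u)}\ne0$ form an interval. On it, $\partial_ux_{\tilde\beta(u)}(y)=-\mathbf x^\top\tilde\beta'/\tilde b\le-c$. So within that interval the indicators differ on a set of measure at most $Ce$. Thus

$$\|\bar p_\beta\psi_\beta-\bar p_{\tilde\beta}\psi_{\tilde\beta}\|+|\bar p_\beta-\bar p_{\tilde\beta}|\le Ce\,\bar\varphi_1 .$$

The same bound holds if ranks beyond the extreme knots are discarded. Since $\bar p_{\tilde\beta}\ge c\bar p_0$, we obtain $\|\psi_\beta-\psi_{\tilde\beta}\|\le Ce\bar\varphi_1/\bar p_0$, even where $\bar p_\beta=0$. By the law of large numbers,

$$\sup_{\tau,\theta}\|P_n\psi_\beta-P_n\psi_{\tilde\beta}\|\le Ce. \tag{A.5}$$

Consider the ball of radius $C_1e$ around $T_n\tilde\beta(\tau)$. It lies inside $\Theta_0$ whenever $C_2e\le\tau\le1-C_2e$, for a constant $C_2$ depending on $C_1$. If $C_1$ is large, (A.4) and (A.5) show that the subgradient for $\beta$ points strictly outward on the boundary of this ball. By convexity, every minimizer lies inside it.

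Finally, $T_n\tilde\beta$ has bounded derivative, so interpolation adds an error of at most $C/k_n$. ∎

### Proof of Theorem 2

We construct an approximate orbit whose error grows faster than $C_0^t$ but stays of higher order. This device is due to Grenier (2000), who used it in fluid dynamics.

*The linear orbit.* Put $S=I-L$, and let $\Lambda>1$ be its spectral radius. Among the eigenvalues of modulus $\Lambda$, choose one, $\alpha$, with a largest Jordan block, of size $\nu+1$. On each $\mathcal D^m$,

$$\|S^t\|\le C(t+1)^\nu\Lambda^t .$$

Choose bounded functionals $\ell_0\ne0,\ell_1,\dots,\ell_\nu$ on $L^1$ with $\ell_0S=\alpha\ell_0$ and $\ell_jS=\alpha\ell_j+\ell_{j-1}$. Fix an integer $l\ge2$ with $\Lambda^{l+1}\ge2C_0$. Put $m_j=7+6(l-j)$, and let $e_n$ serve in Lemma A.5 for all $m\le m_1$.

We work on the event where Lemmas A.5 and A.6 apply and

$$e_n\le\epsilon,\qquad|\epsilon\,\ell_0(h)+\ell_0(\xi_n)/(\alpha-1)|\ge c\epsilon. \tag{A.6}$$

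For part (ii), the exceptional subspace is $\{h:\ell_0(h)=0\}$. It is proper because $\mathcal D$ is dense in $L^1$. For $h$ outside it and fixed $\epsilon$, (A.6) holds with probability tending to one, with $c=|\ell_0(h)|/2$.

For part (i), take $h=0$ and $\epsilon=C_\pi n^{-1/2}$. We have $\ell_0(\xi_n)=P_nZ$, where $Z=\ell_0\{M(\beta_0')\mathbf m_\cdot\}/\bar p_0$ is bounded and has mean zero. If $Z$ vanished almost surely, (3) would give $\ell_0L=0$. This is impossible, since $\ell_0L=(1-\alpha)\ell_0$. By the central limit theorem, $n^{1/2}\ell_0(\xi_n)$ has a limit with no atom at zero. We can therefore choose $C_\pi$ and $c$ so that our event eventually has probability at least $\pi$.

Put $\zeta_t=\epsilon(t+1)^\nu\Lambda^t$ and

$$\delta_t^{[1]}=\epsilon S^th+\sum_{s<t}S^s\xi_n .$$

Then $\|\delta_t^{[1]}\|_{C^{m_1}}\le C\zeta_t$. Moreover, as $t\to\infty$, uniformly on our event,

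$$\ell_\nu(\delta_t^{[1]})=\binom t\nu\alpha^{t-\nu}\left\{\epsilon\,\ell_0(h)+\frac{\ell_0(\xi_n)}{\alpha-1}\right\}+o(\zeta_t).$$

Hence, for a fixed $t_0$,

$$\|\delta_t^{[1]}\|_{L^1}\ge c\zeta_t\qquad(t\ge t_0). \tag{A.7}$$

*The approximate orbit.* For $1\le j<l$, define

$$\delta_0^{[j+1]}=\epsilon h,\qquad\delta_{t+1}^{[j+1]}=S\delta_t^{[j+1]}+\xi_n+R_n(\delta_t^{[j]}).$$

Since $\zeta_s\le\Lambda^{s-t}\zeta_t$ for $s\le t$, we have for each $i\ge2$

$$\sum_{s<t}(t-s)^\nu\Lambda^{t-s}\zeta_s^{\,i}\le C\zeta_t^{\,i}.$$

Lemma A.5 and induction on $j$ now give

$$\|\delta_t^{[j+1]}-\delta_t^{[j]}\|_{C^{m_{j+1}}}\le C\zeta_t^{\,j+1}$$

as long as $\zeta_t\le\zeta_*$. Here $\zeta_*$ is a small constant, independent of $n$ and $\epsilon$, that keeps all these functions in the balls required by the two lemmas. Consequently $\tilde\beta_t=\beta_0+\delta_t^{[l]}$ satisfies

$$\|T_n\tilde\beta_t-\tilde\beta_{t+1}\|_{C^1}=\|R_n(\delta_t^{[l]})-R_n(\delta_t^{[l-1]})\|_{C^1}\le C\zeta_t^{\,l+1}.$$

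*Comparison with the algorithm.* Let $d_t=d(\hat\beta^{(t)},\tilde\beta_t)$. Then $d_0=0$, or $d_0\le C/k_n$ if the starting curve is interpolated. By Lemma A.6,

$$d_{t+1}\le C_0(d_t+1/k_n)+C\zeta_t^{\,l+1}.$$

Our choice of $l$ gives $d_t\le C\zeta_t^{\,l+1}+CC_0^t/k_n$. Since $\Theta$ is bounded, the $L^1$ distance is at most a constant times $d$. With (A.7), we obtain

$$\|\hat\beta^{(t)}-\beta_0\|_{L^1}\ge c\zeta_t-C\zeta_t^2-CC_0^t/k_n. \tag{A.8}$$

Reduce $\zeta_*$ so that $C\zeta_*\le c/2$, and let $t$ be the last time with $\zeta_t\le\zeta_*$. Then $\zeta_t\ge\zeta_*/(2^\nu\Lambda)$ and $t\le\log(\zeta_*/\epsilon)/\log\Lambda$. Also $t\ge t_0$ when $\epsilon$ is small.

The last term in (A.8) tends to zero in part (ii), because $t$ is fixed. It does so in part (i) if $A>\log C_0/(2\log\Lambda)$. The remaining terms are bounded below by a positive constant that does not depend on $n$ or $\epsilon$. ∎

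### Proof of Theorem 4

The first argument is that of Csiszár and Tusnády (1984). Let $\hat\mu$ maximize $\ell_n$. Then $P_n(p_{\theta_j}/\bar p_{\hat\mu})=1$ whenever $\hat\mu_j>0$. By Jensen's inequality,

$$\sum_j\hat\mu_j\log\frac{\mu_j^{(t+1)}}{\mu_j^{(t)}}\ge\sum_j\hat\mu_jP_n\left(\frac{p_{\theta_j}}{\bar p_{\hat\mu}}\log\frac{\bar p_{\hat\mu}}{\bar p_{\mu^{(t)}}}\right)=\ell_n(\hat\mu)-\ell_n(\mu^{(t)}).$$

The left sides sum over $t$ to at most $\log N$. The right sides are nonincreasing, by the EM ascent property. This proves the first claim.

Next, fix $\epsilon\in(0,1)$. Mix the law of $\beta_0(u)$ with the uniform law on $\Theta$, in proportions $1-\epsilon$ and $\epsilon$, and round the result to the grid. Call this law $\nu_n$.

The range of $\beta_0$ is interior to $\Theta$. Hence $\bar p_{\nu_n}\ge c\epsilon\underline\varphi$ on the support of the data for large $n$. In particular, $\ell_n(\mu^{(0)})$ is then finite. By dominated convergence,

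$$\limsup_n E\{\log(\bar p_0/\bar p_{\nu_n})\}_+\le-\log(1-\epsilon).$$

Since $\epsilon$ is arbitrary, Markov's inequality and the first claim give $\ell_n(\mu^{(t_n)})\ge P_n\log\bar p_0-o_p(1)$.

We finish as in Pfanzagl (1988). The probability measures on $\Theta$ form a weakly compact set. The functions $\log\{(\bar p_\mu+\bar p_0)/(2\bar p_0)\}$ are continuous in $\mu$ and have the integrable envelope $\log2+C\bar\varphi_0/\bar p_0$. They therefore obey a uniform law of large numbers.

By concavity, their empirical mean at $\mu^{(t_n)}$ is at least $-o_p(1)$. Their expectation is negative unless $\bar p_\mu=\bar p_0$. Hence $\mu^{(t_n)}$ approaches the set $\{\mu:\bar p_\mu=\bar p_0\}$ in probability.

By Assumption 3, every $\mu$ in this set produces the true law of $(x,y)$. The final quantile regression objective is jointly continuous in $(\mu,\tau,\theta)$, and on this set its unique minimizer is $\beta_0(\tau)$ for $0<\tau<1$. Compactness gives uniform convergence on compact subsets of $(0,1)$. ∎
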